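# Generalizability of all local minima of quantized neural nets under weight decay to a random initialization and matched weight noise

Claude

*Autonomous unpublished manuscript*

*MSC:* 62M45, 68Q32

*Keywords:* Quantized neural networks, Generalizability, Local minima, Noise injection

## Abstract

We ask whether local optimality alone can certify the test performance of a quantized network. Our training objective combines weight decay toward a random initialization with a weight noise whose law is determined by that decay. Consider any architecture, any finite weight grid, and the 0–1 loss on $n$ i.i.d. samples. With probability $1-\delta$, every local minimum has test error at most $1.59$ times the sum of its noisy training error and $\ln(e/\delta)/n$. The test error is that of the noise-free network, and the bound has no term for size, norm, curvature, or resolution.

A variant for the logistic loss shows that wide networks with one-bit weights have no bad local minima on data with margin $\upsilon$ in the network's limiting kernel. For sign activations, or bounded monotone ones continuous at zero, all local minima have test error $O((\ln n)^2/(\upsilon^2n))$ at any fixed confidence. This requires width at least $Cn$ and hidden-layer decay at least $C\ln n$, where $C$ depends on the depth, the activation, and $\upsilon$. Local search reaches a point with this guarantee in polynomial time.

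## 1. Introduction

Quantized networks are trained by many heuristics, including straight-through gradients, penalty methods, and direct search on the weight grid. A guarantee tied to the trajectory of one method says little about the others. One would prefer a condition on the final weights that can be reached and checked efficiently and that implies generalization.

Hernandez, Taslimi, Lee, Liu, and Pardalos (2023) pursued this program. They consider points that satisfy a coordinatewise second-order condition and whose penalized loss is no larger than that of a random-feature initializer. Under a margin assumption, their error bound is of order $n^{-1/4}$, plus a term proportional to $\Delta^2LKd$. Here $\Delta$ is the resolution, $L$ the depth, $K$ the width, and $d$ the input dimension. Two gaps remain.

- *Gap 1.* Local optimality serves only to put the weights on the grid. Generalization comes from uniform convergence, so the bound is void once the weights outnumber the samples.
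- *Gap 2.* The fit to the data is inherited from the initializer. Nothing is claimed about local solutions outside its sublevel set.

We address both gaps by changing the training objective. We add weight decay toward the random initialization, and we evaluate the loss under a particular random perturbation of the weights.

Theorem 2.5 closes Gap 1 for every architecture. At all local solutions simultaneously, the noisy training loss bounds the test error of the noise-free network, with no complexity term. The network need not be continuous in its weights. The optimizer may even search for the worst local solution with full knowledge of the data distribution.

Theorem 2.10 treats a binary output layer on bounded features, trained with the logistic loss. It bounds the test error by the regularized loss of the best linear readout of the *learned* features, with no charge for having learned them. We use it in Theorem 2.12 to close Gap 2 for wide, fixed-depth binary networks with bounded activations and sufficiently strong hidden-layer decay. All their local solutions compete with kernel logistic regression, without any sublevel condition.

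The proofs rest on two observations. First, the probability that a given grid point is locally optimal is controlled by a discrete Laplacian of the loss at that point. Second, this Laplacian generates a random walk on the grid. If the training noise is that walk, stopped at an exponential time, then the Laplacian of the noisy loss equals the noisy loss minus the clean loss. A sum over all weights thus collapses to the difference of two training losses.

Sections 1.1 and 1.2 review earlier work and fix notation. Section 2 states the results, Section 3 gives counterexamples to weaker hypotheses, and Section 4 concludes. The proofs are in the Appendix.

### 1.1. Related works

Bartan and Pilanci (2021) train two-layer quantized networks with polynomial activations by semidefinite programming. Ma and Xiao (2025) give quantization and statistical guarantees for piecewise-affine regularizers. Chee et al. (2025) control the first-order error of rounding when the gradients are approximately of low rank. Robustness to weight perturbations has long been sought in quantized training (Baldassi et al., 2015; Baskin et al., 2018; Tran, 2026).

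PAC-Bayes bounds relate the training and test losses of a *noisy* network through a divergence from a prior. Dziugaite and Roy (2017) center the prior at the random initialization, and our objective resembles theirs. Transferring such bounds to the noise-free network has required further properties of the architecture (Nagarajan & Kolter, 2019). Flatness by itself does not imply generalization (Wen, Li, & Ma, 2023; Schliserman, Vansover-Hager, & Koren, 2025).

The closest work is that of Clerico et al. (2025). They use the randomness of the initialization to bound the error of a deterministic network. Their bound concerns gradient-type dynamics on twice differentiable objectives, and it contains a Laplacian accumulated along the trajectory. Kharel et al. (2026) use an effective dimension at nondegenerate local minimizers of nonlinear least squares. Landscape results such as those of Nguyen, Mukkamala, and Hein (2019) concern the training loss of real-valued networks.

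Several of our ingredients are borrowed. Reading optimality conditions as constraints on a random perturbation is the idea behind objective perturbation (Chaudhuri, Monteleoni, & Sarwate, 2011) and randomized maximum likelihood (Ba et al., 2022). The exponential-moment step is standard (Blanchard & Fleuret, 2007; Catoni, 2007). The kernel in Section 2.4 is a version of the conjugate kernel of Daniely, Frostig, and Singer (2016), which Daniely (2017) used as a benchmark for SGD. To our knowledge, the generator inequality of Lemma 2.4, its combination with exponentially stopped noise, and the resulting theorems are new.

### 1.2. Notation and network architecture

The sample consists of $n\ge2$ independent copies $(x_i,y_i)$ of a pair $(x,y)$ with $y\in\{-1,1\}$. Throughout, $\delta\in(0,1)$.

Weight $j$ takes values in a finite set $\mathbb S_j\subset\mathbb R$ with at least two levels. A network is any function $F(x,W)$ that is measurable in $x$, where $W\in\mathbb W:=\prod_{j=1}^p\mathbb S_j$. We write $W'\sim_jW$ if $W'$ is obtained by moving weight $j$ to an adjacent level, and $W'\sim W$ if this holds for some $j$.

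For a measurable loss $\ell(W,x,y)\in[0,\infty)$, let
$$V_0(W):=\sum_{i=1}^n\ell(W,x_i,y_i).$$
The test error is $\mathrm{err}(W):=\mathbb P[yF(x,W)\le0]$, and $\widehat{\mathrm{err}}(W)$ is its empirical version. The logistic loss is $\mathscr F(t):=\ln(1+e^{-t})$. The relative entropy between Bernoulli laws is denoted by $\mathrm{kl}$.

## 2. Main results

### 2.1. The training formulation and its local solutions

Let $\xi\in\mathbb R^p$ be the random initialization, and let $\lambda_1,\dots,\lambda_p>0$ be decay coefficients.

**Assumption 2.1.** The coordinates of $\xi$ are independent of each other and of the sample. Each $\xi_j$ has a positive log-concave density $\varphi_j$ on $\mathbb R$, such as a Gaussian or logistic density. The network, grids, loss, densities, and decay coefficients are fixed in advance.

Let $Q(\xi)\in\mathbb W$ be the grid point nearest to $\xi$, and let $\pi=\prod_j\pi_j$ be its law. For $W'\sim_jW$, define the rate
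$$q(W,W'):=\frac{\varphi_j\big((W_j+W_j')/2\big)}{\lambda_j\,|W_j-W_j'|\,\pi_j(W_j)},\qquad\text{and let}\quad \bar q:=\max_W\sum_{W'\sim W}q(W,W').\tag{2.1}$$

Fix a set $\mathcal N\subseteq\{1,\dots,p\}$ of weights that receive noise. Starting from $W$, run the continuous-time Markov chain that moves the weights in $\mathcal N$ at the rates (2.1). Stop it at an independent exponential time $T$ of mean one, and call the result $\widetilde W$. The training formulation is
$$\min_{W\in\mathbb W}\ J(W):=V(W)+R(W),\qquad V(W):=\mathbb E\,V_0(\widetilde W),\qquad R(W):=\sum_{j=1}^p\frac{\lambda_j}{2}(W_j-\xi_j)^2.\tag{2.2}$$
The expectation is over the noise only. The noisy training error is $\widetilde{\mathrm{err}}(W):=\mathbb E\,\widehat{\mathrm{err}}(\widetilde W)$. No noise is used at test time.

**Definition 2.2.** A point $W\in\mathbb W$ is a *local solution* if $J(W')\ge J(W)-\epsilon$ for all $W'\sim W$, where $\epsilon:=1/\bar q$.

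Every local minimum under single-weight moves is a local solution, and so is every global minimum.

**Remark 2.3.** Call weight $j$ *standard binary* if $\mathbb S_j=\{-1,1\}$ and $\mathbb P[\xi_j\le t]=1/(1+e^{-t})$. Its rate is then $1/(4\lambda_j)$. Given $T$, such weights in $\mathcal N$ are flipped independently, with probabilities
$$\tfrac12\big(1-e^{-T/(2\lambda_j)}\big)\le T/(4\lambda_j).$$

The following lemma underlies all our bounds.

**Lemma 2.4.** *Suppose that Assumption 2.1 holds. Fix the sample and $W\in\mathbb W$. The event that $W$ is a local solution equals $\bigcap_jE_j$, where $E_j$ depends only on $\xi_j$ and*
$$\mathbb P[E_j]\le\pi_j(W_j)\exp\Big(\sum_{W'\sim_jW}q(W,W')\,\big[V(W')-V(W)+\epsilon\big]\Big).$$

### 2.2. Algorithm-independent generalizability for arbitrary architectures

**Theorem 2.5.** *Suppose that Assumption 2.1 holds and that all weights receive noise.*

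*(a) With probability at least $1-\delta$ over the sample and $\xi$, every local solution $W$ satisfies*
$$\mathbb E_{x,y}\big[1-e^{-\ell(W,x,y)}\big]\le\frac{V(W)+\ln(e/\delta)}{n}.\tag{2.3}$$
*In particular, if $\ell=\beta\cdot\mathbb 1(yF\le0)$ for a fixed $\beta>0$, then*
$$\mathrm{err}(W)\le\frac{1}{1-e^{-\beta}}\Big(\beta\,\widetilde{\mathrm{err}}(W)+\frac{\ln(e/\delta)}{n}\Big).\tag{2.4}$$

*(b) If $\ell=\beta\cdot\mathbb 1(yF\le0)$, then with probability at least $1-\delta$ every local solution $W$ satisfies*
$$\mathrm{kl}\big(\widehat{\mathrm{err}}(W)\,\|\,\mathrm{err}(W)\big)\le\beta\big(\widetilde{\mathrm{err}}(W)-\widehat{\mathrm{err}}(W)\big)+\frac{\ln(e(n+1)/\delta)}{n}.\tag{2.5}$$

**Remark 2.6.** The theorem has the following consequences.

1. For $\beta=1$, the factor in (2.4) is below $1.59$. For the logistic loss, (2.3) gives $\mathrm{err}(W)\le2(V(W)+\ln(e/\delta))/n$.
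2. By (2.5) and Pinsker's inequality, the test and training errors of every local solution differ by at most $\sqrt{\beta/2}+o(1)$ as $n\to\infty$. This holds uniformly over architectures and data distributions.
3. The bounds are certificates. A client who draws $\xi$ and receives $W$ from an untrusted trainer can check local optimality and estimate $V(W)$ on the training sample. No held-out data are needed.

Since $Q(\xi)$ minimizes $R$, we obtain at once a sublevel-set result in the format of Hernandez et al. (2023), without a parameter count.

**Corollary 2.7.** *On the event of Theorem 2.5(a), let $W^\circ\in\mathbb W$ be arbitrary, possibly depending on the sample and $\xi$. Every local solution with $J(W)\le J(W^\circ)$ satisfies*
$$\mathbb E_{x,y}\big[1-e^{-\ell(W,x,y)}\big]\le\frac{V(W^\circ)+R(W^\circ)-R(Q(\xi))+\ln(e/\delta)}{n}.$$

**Remark 2.8.** This corollary is not confined to kernel-like predictors. Take the 0–1 loss and standard binary weights with $\lambda_j=\sqrt n$. Suppose that prescribing $b$ fixed weights forces the network to compute a classifier $f$. Let $W^\circ$ have these values and agree with $Q(\xi)$ elsewhere. Then $V(W^\circ)/n\le\widehat{\mathrm{err}}(f)+b/(4\sqrt n)$, and each prescribed weight raises $R$ by at most $2\sqrt n\,|\xi_j|$. At fixed confidence, every local solution below $W^\circ$ therefore has test error at most $1.59\,\widehat{\mathrm{err}}(f)+O(b/\sqrt n)$, however large $p$ is.

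### 2.3. Generalizability in terms of the learned features

Theorem 2.5 does not assert that $V$ is small at every local solution. A linear output layer lets us say more.

**Assumption 2.9.** The weights split as $W=(a,U)$, and $F(x,W)=\langle a,h(x,U)\rangle$ with $\|h(x,U)\|\le1/3$ for all $x$ and $U$. The $K$ output weights $a_k$ are standard binary with decay coefficient $1/4$. The set $\mathcal N$ consists of the hidden weights $U$, and $\ell=\mathscr F(yF)$.

The feature map $h$ is otherwise arbitrary, and a normalization layer can enforce its bound. The noisy loss extends to real output weights $m\in\mathbb R^K$ as
$$V(m,U)=\sum_{i=1}^n\mathbb E\,\mathscr F\big(y_i\langle m,h(x_i,\widetilde U)\rangle\big).$$
Let
$$B(U):=\min_{m\in[-1,1]^K}\big\{2V(m,U)+\|m\|^2\big\}.$$

**Theorem 2.10.** *Suppose that Assumptions 2.1 and 2.9 hold.*

*(a) With probability at least $1-\delta$, every local solution $W=(a,U)$ satisfies*
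$$\mathrm{err}(W)\le\frac2n\big(B(U)+2+\ln(1/\delta)\big).$$

*(b) Fix the sample and a set $\mathcal B$ of hidden configurations. The probability over $\xi$ that some local solution has $U\in\mathcal B$ is at most $e^2\,4^n\,\pi(U\in\mathcal B)$.*

Part (a) has the form of a bound for linear classification with features fixed in advance, although $U$ was fitted to the same sample. Part (b) transfers any sufficiently likely property of a random network to all local solutions.

### 2.4. Deep binary networks without bad local solutions

Consider the fully connected network
$$z_1=\sigma(U_1x),\qquad z_l=\sigma\big(U_lz_{l-1}/\sqrt K\big)\quad(2\le l\le L),\qquad F(x,W)=\frac{\langle a,z_L\rangle}{3\sqrt K},\tag{2.6}$$
where $x\in\mathbb R^d$ and each hidden layer has $K$ neurons.

**Assumption 2.11.** All weights are standard binary, and all hidden weights have the same decay coefficient $\lambda$. The activation $\sigma:\mathbb R\to[-1,1]$ is either the sign function, with $\sigma(0)=1$, or a nondecreasing function that is continuous at zero.

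This covers fully binarized networks, clipped ReLUs, and rounded multi-bit activations.

Let $k_1(x,x'):=\mathbb E[\sigma(u^\top x)\sigma(u^\top x')]$, with $u$ uniform on $\{-1,1\}^d$. Recursively, let $k_{l+1}(x,x'):=\mathbb E[\sigma(G)\sigma(G')]$, where $(G,G')$ is centered Gaussian with variances $k_l(x,x)$ and $k_l(x',x')$ and covariance $k_l(x,x')$. Let $\mathcal H$ be the reproducing kernel Hilbert space of $k_L$.

**Theorem 2.12.** *Consider the network (2.6) under Assumptions 2.1, 2.9, and 2.11, and let $\eta\in(0,1)$. There is a constant $C=C(\sigma,L,\eta)\ge1$ with the following property. If*
$$K\ge C\,(n+\ln(1/\delta))\qquad\text{and}\qquad\lambda\ge C\ln n,$$
*then, for any data distribution, with probability at least $1-\delta$, every local solution $W$ satisfies*
$$\mathrm{err}(W)\le\inf_{g\in\mathcal H}\Big\{\frac4n\sum_{i=1}^n\mathscr F\big(y_ig(x_i)-\eta\|g\|_{\mathcal H}\big)+\frac{90\|g\|_{\mathcal H}^2}{n}\Big\}+\frac{26+2\ln(1/\delta)}{n}.\tag{2.7}$$

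**Corollary 2.13.** *Suppose that $yg(x)\ge\upsilon>0$ almost surely for some $g$ with $\|g\|_{\mathcal H}\le1$. Under the conditions of Theorem 2.12 with $\eta=\upsilon/2$, with probability at least $1-\delta$, every local solution satisfies*
$$\mathrm{err}(W)\le\frac{360(\ln n)^2/\upsilon^2+30+2\ln(1/\delta)}{n}.$$

**Remark 2.14.** We compare Corollary 2.13 with the earlier bound.

1. For $L=1$, every function $g(x)=\mathbb E[c(u)\sigma(u^\top x)]$ with $|c|\le1$ has norm at most one. The margin condition is thus the analogue of Assumption 2.7 of Hernandez et al. (2023), who use Gaussian weights and ReLUs. Up to logarithms, the rate is now $n^{-1}$ in place of $n^{-1/4}$. One bit per weight suffices, the width may be arbitrarily large, and no initializer is fitted.
2. For sign activations the rate is optimal up to $(\ln n)^2$. On the standard basis vectors $k_L$ is the identity matrix, so every labeling of $\lfloor\upsilon^{-2}\rfloor$ of them has margin $\upsilon$. If $d,n\ge\upsilon^{-2}\ge4$, any learner therefore has worst-case error $\Omega(1/(\upsilon^2n))$ with constant probability (Ehrenfeucht et al., 1989).
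3. The proof needs only that $h$ contains $c\,z_L/\sqrt K$ as a block, for some fixed $c\in(0,1/3]$. Then $90$ becomes $10/c^2$, and $C$ also depends on $c$. If the first layer has such a skip connection to the output, we may take $L=1$. The constants then do not depend on the depth or design of the remaining layers.

### 2.5. A local search algorithm and its theoretical guarantee

Suppose that $\ell\le\ell_{\max}$. Let
$$N:=\lceil4n\ell_{\max}\bar q\rceil+1,\qquad M:=\big\lceil32(n\ell_{\max}\bar q)^2\ln\big(2(2p+1)N/\delta\big)\big\rceil.$$

**Algorithm 1.** Local search with sampled noise

*Step 1.* Set $W:=Q(\xi)$.

*Step 2.* Estimate $J$ at $W$ and at each neighbor of $W$, using $M$ fresh noise draws for each point.

*Step 3.* If the estimate at some neighbor is more than $\epsilon/2$ below the estimate at $W$, move there and return to Step 2. Otherwise, output $W$.

**Theorem 2.15.** *With probability at least $1-\delta$, Algorithm 1 outputs a local solution within $N$ iterations.*

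Each noise draw makes at most $\bar q$ jumps in expectation. In the setting of Theorem 2.12 we have $\bar q\le p$ and $\ell_{\max}\le1+\sqrt K$. The cost is then polynomial in $n$, $p$, and $\ln(1/\delta)$.

## 3. Counterexamples to weaker hypotheses

One might suspect that Theorem 2.5 holds on a whole sublevel set, or that the random initialization and the noise level are incidental. None of this is true.

**Proposition 3.1.** *Fix $n$ and $\zeta\in(0,1/4)$, and use the 0–1 loss. For each statement below, there are a data distribution, a network with standard binary weights, and a common decay coefficient with the following property. With probability at least $1-\zeta$, some $W$ satisfies the statement and has*
$$\widehat{\mathrm{err}}(W)\le\zeta,\qquad\widetilde{\mathrm{err}}(W)\le\zeta,\qquad\mathrm{err}(W)\ge\tfrac12-\zeta.$$

*(a) $J(W)\le\min J+\zeta$.*

*(b) $W$ minimizes $J$ globally when $\xi$ is replaced by $0$ in the penalty.*

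*(c) $W$ minimizes $J$ globally when the noise is stopped at time $\theta T$, both in $J$ and in $\widetilde{\mathrm{err}}$. Here $\theta>0$ depends only on $\zeta$.*

By part (a), nearly global minimizers can overfit in a landscape where every local minimum obeys (2.4).

## 4. Conclusions

With weight decay toward a random initialization and matched weight noise, local optimality controls the generalization of any quantized network. For the wide binary networks of Section 2.4, it also implies a nearly optimal test error on data with a kernel margin.

These results concern the objective (2.2), and we have not tested it numerically. The guarantee without a sublevel condition compares the network with a kernel method, and its constant $C$ is not explicit. It remains open when all local solutions can be shown to outperform kernels, and whether width proportional to $n$ is necessary.

## Appendix

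We write $\mathcal S$ for the random set of local solutions. We write $\mathbb P_\xi$ for probability over $\xi$ with the sample fixed.

### A.1. Proof of Lemma 2.4

The function $V$ does not depend on $\xi$, and $R$ is separable. Hence the conditions of Definition 2.2 for moves of weight $j$ involve only $\xi_j$. They define $E_j$.

Let $W^+$ and $W^-$ be the neighbors obtained by raising and lowering weight $j$. Put
$$b^\pm:=\frac{W_j+W_j^\pm}{2},\qquad v^\pm:=\frac{V(W^\pm)-V(W)+\epsilon}{\lambda_j|W_j^\pm-W_j|}.$$
Since $R(W^\pm)-R(W)=\lambda_j(W_j^\pm-W_j)(b^\pm-\xi_j)$, we have
$$E_j=\{b^--v^-\le\xi_j\le b^++v^+\}.$$
If $W_j$ is an extreme level, the constraint and the variable for the missing neighbor are omitted.

Consider the function
$$P(s^-,s^+):=\int\varphi_j(t)\,\mathbb 1(b^--s^-\le t\le b^++s^+)\,dt.$$
The integrand is jointly log-concave in $(t,s^-,s^+)$. Marginals of log-concave functions are log-concave (Prékopa, 1973), so $\ln P$ is concave, with the value $-\infty$ allowed.

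We have $P(0,0)=\pi_j(W_j)>0$. A positive log-concave density is continuous, so $P$ is differentiable at the origin, with partial derivatives $\varphi_j(b^\pm)$. A concave function lies below its tangent plane. Therefore
$$\ln P(v^-,v^+)\le\ln\pi_j(W_j)+\frac{\varphi_j(b^-)v^-+\varphi_j(b^+)v^+}{\pi_j(W_j)}.$$
By (2.1), this is the claim. □

### A.2. Proof of Theorem 2.5

**Step 1.** The generator of the noise is
$$(\mathcal Af)(W)=\sum_{j\in\mathcal N}\sum_{W'\sim_jW}q(W,W')\,[f(W')-f(W)].$$
The state space is finite, so
$$V=\int_0^\infty e^{-t}e^{t\mathcal A}V_0\,dt=(I-\mathcal A)^{-1}V_0.$$
For any choice of $\mathcal N$, it follows that
$$\mathcal AV=V-V_0.\tag{A.1}$$

**Step 2.** Now let $\mathcal N$ contain all weights. Multiply the bounds of Lemma 2.4, and use independence, (A.1), and $\epsilon\bar q=1$. This gives
$$\mathbb P_\xi[W\in\mathcal S]\le\pi(W)\,e^{V(W)-V_0(W)+1}.\tag{A.2}$$

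**Step 3.** Let $\Lambda(W):=-\ln\mathbb E_{x,y}\,e^{-\ell(W,x,y)}$. For fixed $W$, the expectation of $e^{n\Lambda(W)-V_0(W)}$ over the sample is one. Thus (A.2) yields
$$\mathbb E\sum_{W\in\mathcal S}e^{n\Lambda(W)-V(W)}\le e\sum_{W\in\mathbb W}\pi(W)\,\mathbb E\,e^{n\Lambda(W)-V_0(W)}=e.$$
By Markov's inequality, with probability at least $1-\delta$ the sum over $\mathcal S$ is at most $e/\delta$, and hence so is each of its terms. Since $\mathbb E_{x,y}[1-e^{-\ell}]=1-e^{-\Lambda}\le\Lambda$, part (a) follows.

**Step 4.** Write $\kappa(W):=\mathrm{kl}(\widehat{\mathrm{err}}(W)\,\|\,\mathrm{err}(W))$. For fixed $W$, the number of training errors is binomial, so
$$\mathbb E\,e^{n\kappa(W)}\le\sum_{r=0}^n\binom nr\Big(\frac rn\Big)^r\Big(1-\frac rn\Big)^{n-r}\le n+1.$$
By (A.2),
$$\mathbb E\sum_{W\in\mathcal S}e^{n\kappa(W)-V(W)+V_0(W)}\le e(n+1).$$
Markov's inequality gives part (b). □

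### A.3. Proof of Theorem 2.10

Fix the sample, a point $W=(a,U)$, and $m\in[-1,1]^K$. We keep a negative term for the output weights that Lemma 2.4 discards.

**Step 1.** Let $D_k$ be the change in $V$ when $a_k$ is flipped. This flip changes $R$ by $a_k\xi_k/2$. With $t_k:=D_k+\epsilon$, the logistic law gives
$$\mathbb P[E_k]=\frac1{1+e^{-2t_k}}=\frac12\exp(t_k-\ln\cosh t_k).$$

For $|u|<1$, Jensen's inequality with weights $w_\pm=(1\pm u)/2$ gives
$$\ln\cosh t\ge ut-\sum_\pm w_\pm\ln(2w_\pm)\ge ut-\sum_\pm w_\pm(2w_\pm-1)=ut-u^2.$$
The resulting inequality extends to $|u|=1$ by continuity. Taking $u=a_km_k$, we obtain
$$\ln\big(2\,\mathbb P[E_k]\big)\le(1-a_km_k)(D_k+\epsilon)+m_k^2.\tag{A.3}$$

**Step 2.** The function $V(\cdot,U)$ is smooth and convex. Hence $D_k=-2a_k\,\partial_kV(a,U)+r_k$ with $r_k\ge0$.

The logistic loss satisfies $\mathscr F''\le|\mathscr F'|\le\mathscr F$, and consequently $\mathscr F(t+s)\le e^{|s|}\mathscr F(t)$. Flipping $a_k$ changes the output by $2|h_k|\le2/3$ in absolute value. Taylor's theorem therefore gives
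$$\sum_kr_k\le2e^{2/3}\sum_i\mathbb E\Big[\|h(x_i,\widetilde U)\|^2\,\mathscr F\big(y_i\langle a,h(x_i,\widetilde U)\rangle\big)\Big]\le\frac{2e^{2/3}}9V(W)\le\frac12V(W).$$

Now sum (A.3) over $k$. We have $-a_k(1-a_km_k)=m_k-a_k$ and $0\le1-a_km_k\le2$. Using convexity in the second line, we get
$$\begin{aligned}\sum_k\ln\big(2\,\mathbb P[E_k]\big)&\le2\langle\nabla_aV(a,U),m-a\rangle+V(W)+2K\epsilon+\|m\|^2\\&\le2V(m,U)-V(W)+2K\epsilon+\|m\|^2.\end{aligned}\tag{A.4}$$

**Step 3.** Each output weight has rate one in (2.1), so the rates of the hidden weights sum to at most $\bar q-K$. Lemma 2.4 and (A.1) give
$$\prod_{j\in\mathcal N}\mathbb P[E_j]\le\Big(\prod_{j\in\mathcal N}\pi_j(W_j)\Big)\exp\big(V(W)-V_0(W)+\epsilon(\bar q-K)\big).$$
When we combine this with (A.4), the terms $V(W)$ cancel. Moreover, $\epsilon(\bar q+K)\le2$. Minimizing over $m$ yields
$$\mathbb P_\xi[W\in\mathcal S]\le\pi(W)\,e^{B(U)-V_0(W)+2}.\tag{A.5}$$

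**Step 4.** As in Step 3 of Section A.2, inequality (A.5) implies
$$\mathbb E\sum_{W\in\mathcal S}e^{n\Lambda(W)-B(U)}\le e^2.$$
A misclassified point has $e^{-\ell}\le1/2$, so $\Lambda(W)\ge\mathrm{err}(W)/2$. Markov's inequality proves part (a).

Taking $m=0$ shows that $B(U)\le2n\ln2$ for every $U$. Summing (A.5) over all $W$ with $U\in\mathcal B$ proves part (b). □

### A.4. Proof of Theorem 2.12

Put $\tau:=\eta/2$ and $\gamma:=\tau^2$. Constants in this proof depend only on $\sigma$, $L$, and $\eta$.

**Step 1: concentration for random weights.** Let $U$ be uniform, and let $U'$ be obtained by flipping each entry independently with probability $r$. We claim that there are $r_0,c_0,K_0>0$ such that, for $r\le r_0$, $K\ge K_0$, and all $x,x'$,
$$\mathbb P\Big[\big|\tfrac1K\langle z_L(x,U),z_L(x',U')\rangle-k_L(x,x')\big|>\gamma\Big]\le6Le^{-c_0K}.\tag{A.6}$$

Let $\mathcal C$ be the compact set of positive semidefinite $2\times2$ matrices with diagonal entries in $[0,1]$. For the sign activation, require the diagonal entries to equal one. Distances between matrices are measured in the maximum entry norm.

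For $\Sigma\in\mathcal C$, let $\Psi(\Sigma):=\mathbb E[\sigma(G)\sigma(G)^\top]$ with $G\sim N(0,\Sigma)$. For vectors $z,z'$ of length $K$ with entries in the range of $\sigma$, let $\Gamma(z,z')\in\mathcal C$ be their Gram matrix divided by $K$. Define $\Psi_K(z,z')$ like $\Psi$, with $G$ replaced by $(u^\top z,u^\top z')/\sqrt K$ for a uniform sign vector $u$.

For each $s>0$ there is $s'>0$ such that, for all sufficiently large $K$ and all $\Sigma\in\mathcal C$,
$$\|\Gamma(z,z')-\Sigma\|\le s'\quad\Longrightarrow\quad\|\Psi_K(z,z')-\Psi(\Sigma)\|\le s/3.\tag{A.7}$$
Otherwise, compactness gives a sequence of violations with $K\to\infty$ along which $\Gamma$ and $\Sigma$ tend to a common limit $\Sigma_*\in\mathcal C$. By the Lindeberg central limit theorem, $(u^\top z,u^\top z')/\sqrt K$ converges in law to $N(0,\Sigma_*)$, as does $N(0,\Sigma)$. Each marginal of the limit either has a density or is concentrated at zero. In the first case it gives no mass to the countably many discontinuities of $\sigma$. The second case cannot occur for the sign activation, and the other activations are continuous at zero. Since $\sigma$ is bounded, both $\Psi_K$ and $\Psi(\Sigma)$ tend to $\Psi(\Sigma_*)$, a contradiction.

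Next we use Peres's theorem (Peres, 2004; O'Donnell, 2014, Section 5.5). If the coordinates of a uniform sign vector $u$ are flipped independently with probability $r\le1/2$, giving $u'$, then membership in any fixed halfspace changes with probability at most $C_P\sqrt r$. Here $C_P$ is a universal constant. The superlevel sets of $u\mapsto\sigma(u^\top v)$ are halfspaces. Integrating over the levels in $[-1,1]$ gives, for every vector $v$,
$$\mathbb E\,|\sigma(u^\top v)-\sigma(u'^\top v)|\le2C_P\sqrt r.\tag{A.8}$$

Set $\gamma_L:=\gamma$. Working backward, choose $\gamma_{l-1}\le\gamma_l$ so that (A.7) holds with $s=\gamma_l$ and $s'=\gamma_{l-1}$. Choose $K_0$ large enough for all these instances, and choose $r_0\le1/2$ with $2C_P\sqrt{r_0}\le\gamma_1/3$.

Let $\Gamma_l:=\Gamma(z_l(x,U),z_l(x',U'))$, and let $\Sigma_l$ be the matrix of $k_l$ at $(x,x')$. Thus $\Sigma_l=\Psi(\Sigma_{l-1})$ for $l\ge2$. Condition on the layers below $l$, and suppose that $\|\Gamma_{l-1}-\Sigma_{l-1}\|\le\gamma_{l-1}$. Each entry of $\Gamma_l$ is an average of $K$ independent variables in $[-1,1]$. By (A.7) and (A.8), its mean is within $2\gamma_l/3$ of the corresponding entry of $\Sigma_l$. For $l=1$, the same holds by (A.8) and the definition of $k_1$.

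Hoeffding's inequality for the three distinct entries gives $\|\Gamma_l-\Sigma_l\|\le\gamma_l$, except with probability $6e^{-K\gamma_1^2/18}$. A union bound over the layers proves (A.6).

**Step 2: all local solutions are typical.** Fix the sample. Call a pair $(U,U')$ *good* if
$$\big|\tfrac1K\langle z_L(x_j,U),z_L(x_i,U')\rangle-k_L(x_j,x_i)\big|\le\gamma\qquad\text{for all }i,j.$$
Call $U$ *typical* if $(U,U)$ is good and, over the noise,
$$\mathbb P\big[T\le2\ln n\text{ and }(U,\widetilde U)\text{ is not good}\big]\le n^{-2}.$$

When $T\le2\ln n$, the flip probability is at most $\ln n/(2\lambda)$, which is at most $r_0$ for large $C$. By (A.6), a union bound over $i,j$, and Markov's inequality,
$$\pi(U\text{ is not typical})\le6Ln^2(1+n^2)e^{-c_0K}.$$
For large $C$, this is at most $\delta/(2e^24^n)$. By Theorem 2.10(b), with probability at least $1-\delta/2$ every local solution has typical hidden weights.

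Since $\mathbb P[T>2\ln n]=n^{-2}$, a typical $U$ makes $(U,\widetilde U)$ good with probability at least $1-2n^{-2}$.

**Step 3: a short representation of $g$.** Let $g\in\mathcal H$ and $\rho:=\|g\|_{\mathcal H}$. We may assume that $\rho\le\sqrt n$, since otherwise the expression in braces in (2.7) exceeds one.

We use the perceptron argument of Novikoff (1962). Start with $g'=0$. While some sample point has $|g(x_i)-g'(x_i)|>\tau\rho$, add $\pm\tau\rho\,k_L(x_i,\cdot)$ to $g'$, with the sign of $g(x_i)-g'(x_i)$. Since $k_L(x_i,x_i)\le1$, each update lowers $\|g-g'\|_{\mathcal H}^2$ by at least $\tau^2\rho^2$. There are thus at most $\tau^{-2}$ updates. We end with $g'=\sum_j\alpha_jk_L(x_j,\cdot)$, where
$$\|\alpha\|_1\le\rho/\tau,\qquad\|g'\|_{\mathcal H}\le2\rho,\qquad\max_i|g(x_i)-g'(x_i)|\le\tau\rho.$$

**Step 4: a readout for every typical $U$.** Define
$$m:=\frac3{\sqrt K}\sum_j\alpha_j\,z_L(x_j,U).$$
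Then $\|m\|_\infty\le3\rho/(\tau\sqrt K)\le1$ once $C\ge9/\tau^2$. Since $(U,U)$ is good,
$$\|m\|^2\le9\big(\|g'\|_{\mathcal H}^2+\gamma\|\alpha\|_1^2\big)\le45\rho^2.$$

If $(U,\widetilde U)$ is good, then for every $i$,
$$|\langle m,h(x_i,\widetilde U)\rangle-g(x_i)|\le\gamma\|\alpha\|_1+\tau\rho\le\eta\rho.$$
Otherwise, each loss is at most $\ln2+\|m\|/3\le3\sqrt n$. This second case contributes at most $n\cdot2n^{-2}\cdot3\sqrt n\le5$ to $V(m,U)$. As $\mathscr F$ is decreasing,
$$B(U)\le2\sum_i\mathscr F\big(y_ig(x_i)-\eta\rho\big)+10+45\rho^2.$$

Apply Theorem 2.10(a) with $\delta/2$ in place of $\delta$, and intersect its event with that of Step 2. Neither event depends on $g$, so (2.7) follows. □

### A.5. Proof of Corollary 2.13

Since $k_L(x,x)\le1$, we have $\upsilon\le1$, so $\eta=\upsilon/2$ is admissible. Use the function $(2\ln n/\upsilon)\,g$ in (2.7). Every argument of $\mathscr F$ is then at least $\ln n$, and $\mathscr F(\ln n)\le1/n$. □

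### A.6. Proof of Theorem 2.15

Each noise draw gives a value of $V_0$ in $[0,n\ell_{\max}]$. Conditionally on the past, Hoeffding's inequality shows that an estimate errs by more than $\epsilon/8$ with probability at most $\delta/((2p+1)N)$. With probability at least $1-\delta$, all estimates in the first $N$ iterations are therefore accurate to $\epsilon/8$.

On this event, each move lowers $J$ by more than $\epsilon/4$. Since $Q(\xi)$ minimizes $R$ and $V\ge0$, we have $J(Q(\xi))-\min J\le n\ell_{\max}$. Hence the algorithm stops within $N$ iterations. At termination, no neighbor lowers $J$ by more than $3\epsilon/4$. □

### A.7. Proof of Proposition 3.1

Let $y=1$ always, and let $x$ be uniform on $\{1,\dots,D\}$, with $D$ large in terms of $n$ and $\zeta$. All weights receive noise and have decay coefficient $\lambda$.

**(a)** Take $\lambda=1$. Assign to each input $r$ blocks of $b$ weights, with all blocks disjoint. Let $F(x,W)=-1$ if the weights in each of the $r$ blocks of $x$ have product $-1$, and let $F(x,W)=1$ otherwise.

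Starting from $Q(\xi)$, make all block products $+1$ for sampled inputs and $-1$ for the others. Where a change is needed, flip the weight with the smallest $|\xi_j|$ in the block. The resulting $W$ has training error zero and test error at least $1-n/D$.

Given $T$, the noise flips the block products independently, each with probability at most $1/2$. Hence $V(W)\le n2^{-r}$. Moreover,
$$R(W)-R(Q(\xi))\le2\sum_{\text{blocks}}\ \min_{j\in\text{block}}|\xi_j|,$$
which tends to zero in probability as $b\to\infty$. Since $\min J\ge R(Q(\xi))$, it suffices to take $r$ large and then $b$ large.

**(b)** Let $F(x,W)=W_x$ and $\lambda=1/\zeta$. With $\xi$ replaced by $0$, the penalty is constant on $\mathbb W$. Let $W_x=1$ on the sample and $W_x=-1$ elsewhere. Since the flip probability is below $1/2$, this point is a global minimizer. It has training error zero, noisy training error at most $\zeta/4$, and test error at least $1-n/D$.

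**(c)** Let $F(x,W)=W_x$ and $\lambda=\sqrt\theta$, with $\theta\le1$. Each weight is flipped with probability at most $\sqrt\theta/4$, and $J$ is separable. Let $W$ be a global minimizer.

Off the sample, $W_x$ is the sign of $\xi_x$. Thus $\mathrm{err}(W)\to1/2$ in probability as $D\to\infty$.

On the sample, choosing $W_x=-1$ instead of $1$ raises $V$ by at least $1/2$ and lowers $R$ by at most $2\sqrt\theta\,|\xi_x|$. So $W_x=-1$ requires $|\xi_x|\ge1/(4\sqrt\theta)$, and
$$\mathbb E\,\widehat{\mathrm{err}}(W)\le2e^{-1/(4\sqrt\theta)}.$$
Finally, $\widetilde{\mathrm{err}}(W)\le\widehat{\mathrm{err}}(W)+\sqrt\theta/4$. Markov's inequality gives the claim when $\theta$ is small in terms of $\zeta$ alone. □
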